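\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}{Definition}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]
\newenvironment{Proof}{\noindent {\bf Proof}.}{\hspace{5mm}\rule{2.5mm}{2mm}\medskip\par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bc}{{\bf c}}
\newcommand{\be}{{\bf e}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bo}{{\bf 0}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bga}{\boldsymbol{\gamma}}
\newcommand{\comp}{\operatorname{comp}}
\begin{document}
\title{Monte Carlo Dichotomy Theorem for Regular Continuous-Time Linear Programming Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
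\maketitle

\begin{abstract}
We study how many values of the coefficient functions an adaptive randomized algorithm must read in order to find the optimal value of a continuous-time linear programming problem within $\epsilon$. The coefficients are uniformly bounded Borel functions, and the right-hand side and the kernel are nonnegative. The constraint matrices range over a fixed family satisfying a boundedness condition, which holds for the matrices of Levinson and Wu. Only two cases occur. If every column of every matrix has exactly one positive entry, the answer has the exact order $\epsilon^{-2}\log(1/\epsilon)$. Otherwise it lies between constant multiples of $\epsilon^{-4}\log^{-10}(1/\epsilon)$ and $\epsilon^{-4}$. Both lower bounds hold for step functions. We also obtain the exact order $\epsilon^{-2}\log(1/\epsilon)$ for discounted Markov decision problems with a fixed finite number of actions and bounded transition densities.
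\end{abstract}

\section{Introduction}

Wu \cite{wu} studies strong duality for continuous-time linear programming problems with piecewise continuous coefficients. To accommodate general discontinuities, he builds the discretized problems from the infima and suprema of the coefficients on subintervals, in place of their values at endpoints. This requires knowing where the discontinuities are, and it gives no error bound that is uniform over the class. In this paper, we ask what the best possible discretization can achieve when the discontinuities are arbitrary and unknown.

Let $\comp(\epsilon)$ be the number of point evaluations of the coefficients that an adaptive randomized algorithm needs, in the worst case, to find the optimal value within $\epsilon$. We assume that the coefficients are uniformly bounded Borel functions, that the right-hand side and the kernel are nonnegative, and that the constraint matrix $B(t)$ takes values in a fixed \emph{regular} family $\fB$ (Definition~\ref{regular}). The matrices of \cite{wu} form such a family. We call $\fB$ a \emph{Leontief} family if every column of every member has exactly one positive entry, that is, if no activity draws on two resources at once. Theorem~\ref{main} states that, up to factors depending only on $\fB$,
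\[
\begin{array}{ll}
\comp(\epsilon)\asymp\epsilon^{-2}\log(1/\epsilon) & \mbox{if $\fB$ is a Leontief family},\\[1mm]
\epsilon^{-4}\log^{-10}(1/\epsilon)\lesssim\comp(\epsilon)\lesssim\epsilon^{-4} & \mbox{otherwise}.
\end{array}
\]
Thus a Leontief problem is harder than the integration of one bounded function by exactly one logarithm. For every other regular family, the linear program obtained by sampling the times at random is optimal up to logarithms, and the lower bound already holds with one activity and two constraints. We count only evaluations, and we do not determine the power of the logarithm in the second case.

The subject began with the bottleneck problems of Bellman \cite{bel}. Tyndall \cite{tyn} and Levinson \cite{lev} proved duality theorems by discretization, and Grinold \cite{gri} treated measurable coefficients under a boundedness condition of the kind used here. The special role of Leontief matrices, whose dual constraints have a least solution, goes back to Dantzig \cite{dan} and to Cottle and Veinott \cite{cot}. We know of no earlier matching bounds on the number of evaluations for these problems.

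The closest quantitative results come from other areas. For dynamic programming, the random grids of Rust \cite{rus} and the stochastic mesh of Broadie and Glasserman \cite{bro} use all pairs among $N$ sampled states, so that an error of order $N^{-1/2}$ leads to a cost of order $\epsilon^{-4}$. For a single maximum inside an expectation, the multilevel method of Heinrich \cite{hei} and Giles \cite{gil} costs $O(\epsilon^{-2}\log^{2}(1/\epsilon))$, and Giles and Goda \cite{god} reach $O(\epsilon^{-2})$ when near ties are rare. For a fixed number of nested Lipschitz functions, Syed and Wang \cite{sye} obtain $O(\epsilon^{-2-\delta})$ for every $\delta>0$. Our upper bound needs a bounded kernel, but it allows arbitrary ties and infinitely many nestings, and it is matched by a lower bound. The second case resembles the estimation of the maximum cut of a dense graph \cite{alo,ben,he}, for which He \cite{he} recently proved a tight nonadaptive bound of order $\epsilon^{-4}$ and a cubic adaptive lower bound. The problems in our nearly quartic adaptive lower bound are convex. The sources of individual techniques are given where they are used.

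Section 2 describes the problems and the model of computation, and proves the form of strong duality that we need. Section 3 estimates the error of the randomly discretized problems. Section 4 constructs the faster algorithm for Leontief families. Section 5 constructs perturbed problems that are hard to tell apart. The dichotomy theorem is proved in Section 6.

\section{Formulation}

We write $\|\cdot\|$ for the maximum norm of a vector, $|\cdot|_{2}$ for the Euclidean norm, $\be_{i}$ for the $i$th unit vector, and $x^{+}=\max\{x,0\}$. Let $\fB$ be a nonempty set of $p\times q$ matrices with entries in $[-1,1]$. The class ${\cal D}(\fB)$ consists of all Borel data $(\ba,\bc,B,K)$ such that, for all $t,s\in[0,1]$, $i=1,\dots,p$ and $j=1,\dots,q$,
\begin{itemize}
\item $|a_{j}(t)|\leq 1$ and $0\leq c_{i}(t)\leq 1$;
\item $B(t)\in\fB$ and $0\leq K_{ij}(t,s)\leq 1$.
\end{itemize}
A problem with another horizon or other bounds can be brought into such a class by rescaling. The primal and dual problems are
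\begin{eqnarray*}
\mbox{(CLP)} & \max & \int_{0}^{1}\ba^{\top}(t)\bz(t)\,dt\\
& \mbox{subject to} & B(t)\bz(t)\leq\bc(t)+\int_{0}^{t}K(t,s)\bz(s)\,ds,\quad\bz(t)\geq\bo,\\[1mm]
\mbox{(DCLP)} & \min & \int_{0}^{1}\bc^{\top}(t)\bw(t)\,dt\\
& \mbox{subject to} & B^{\top}(t)\bw(t)\geq\ba(t)+\int_{t}^{1}K^{\top}(s,t)\bw(s)\,ds,\quad\bw(t)\geq\bo.
\end{eqnarray*}
Here $\bz$ and $\bw$ are bounded Borel functions and the constraints hold a.e. The optimal value of (CLP) is denoted by $V$.

\begin{Def}\label{regular}{\em
The family $\fB$ is \emph{regular} if there is a constant $\beta\geq1$ such that, for all $B\in\fB$, $\bal\in\R^{q}$ and $\bga\in\R^{p}$ with $\bga\geq\bo$, the problems
\begin{equation}\label{static}
\max\{\bal^{\top}\bz:B\bz\leq\bga,\ \bz\geq\bo\}\quad\mbox{and}\quad
\min\{\bga^{\top}\bw:B^{\top}\bw\geq\bal,\ \bw\geq\bo\}
\end{equation}
have optimal solutions with $\|\bz\|\leq\beta\|\bga\|$ and $\|\bw\|\leq\beta\|\bal\|$. It is a \emph{Leontief} family if every column of every $B\in\fB$ has exactly one positive entry.
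}\end{Def}

In a regular family every column has at least one positive entry, since otherwise the first problem in (\ref{static}) would be unbounded for some $\bal$.

\begin{Pro}\label{examples}
The family $\fB$ is regular in each of the following cases.
\begin{enumerate}
\item[{\em (i)}] No member has a zero column, and all entries lie in $\{0\}\cup[\sigma,1]$ for a fixed $\sigma>0$.
\item[{\em (ii)}] The family is finite and, for each member $B$, the conditions $B\bz\leq\bo$ and $\bz\geq\bo$ imply $\bz=\bo$.
\end{enumerate}
\end{Pro}
\begin{Proof}
In both cases the primal feasible set in (\ref{static}) is bounded and contains $\bo$, so both problems are solvable. In case (i), every feasible $\bz$ satisfies $\|\bz\|\leq\|\bga\|/\sigma$. Replacing each $w_{i}$ by $\min\{w_{i},\|\bal\|/\sigma\}$ preserves dual feasibility and does not increase the cost. Hence $\beta=1/\sigma$ works. In case (ii), take basic optimal solutions. They are the images of $\bga$ and $\bal$ under linear maps from a finite list.
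\end{Proof}

Case (i) is the hypothesis on $B$ in \cite{lev,wu}, and the truncation is the one used there. Case (ii) allows negative entries. From now on $\fB$ is regular, and we put
\[
\lambda=2pq\beta\quad\mbox{and}\quad R=2\beta e^{\lambda}.
\]

\begin{Def}{\em
An \emph{evaluation} at $(t,s)\in[0,1]^{2}$ returns $\ba(t)$, $\bc(t)$, $B(t)$ and $K(t,s)$. An algorithm knows $\fB$. It chooses each evaluation point, and its output $\widehat V$, as a measurable function of a random seed and of the earlier answers. We denote by $\comp(\epsilon)$ the least $n$ for which some algorithm making at most $n$ evaluations satisfies $\PP(|\widehat V-V|\leq\epsilon)\geq3/4$ for all data in ${\cal D}(\fB)$.
}\end{Def}

We need strong duality for the continuous and the discretized problems with a common bound on the solutions. Let $\mu$ be Lebesgue measure on $[0,1]$, or the uniform probability measure on a finite subset of $[0,1]$. Put
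\begin{align*}
\bga_{\bz}(t)&=\bc(t)+\int_{[0,t)}K(t,s)\bz(s)\,d\mu(s),\\
\bal_{\bw}(t)&=\ba(t)+\int_{(t,1]}K^{\top}(s,t)\bw(s)\,d\mu(s).
\end{align*}
The problem $(\mbox{CLP}_{\mu})$ maximizes $\int\ba^{\top}\bz\,d\mu$ subject to $B\bz\leq\bga_{\bz}$ and $\bz\geq\bo$, $\mu$-a.e. The problem $(\mbox{DCLP}_{\mu})$ minimizes $\int\bc^{\top}\bw\,d\mu$ subject to $B^{\top}\bw\geq\bal_{\bw}$ and $\bw\geq\bo$, $\mu$-a.e. By Fubini's theorem, their Lagrangian has the two forms
\begin{align}
{\cal L}_{\mu}(\bz,\bw)&=\int\left[\ba^{\top}\bz+\bw^{\top}(\bga_{\bz}-B\bz)\right]d\mu\label{lag1}\\
&=\int\left[\bc^{\top}\bw+\bz^{\top}(\bal_{\bw}-B^{\top}\bw)\right]d\mu.\label{lag2}
\end{align}
The next result is essentially known \cite{gri}. We include a short proof.

\begin{Thm}\label{dual}
{\em (Strong Duality Theorem)}
For data in ${\cal D}(\fB)$ with $\fB$ regular, the problems $(\mbox{\em CLP}_{\mu})$ and $(\mbox{\em DCLP}_{\mu})$ have the same optimal value, and they have optimal solutions with all entries in $[0,R]$.
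\end{Thm}
\begin{Proof}
For feasible $\bz$ and $\bw$ we have $\int\ba^{\top}\bz\,d\mu\leq{\cal L}_{\mu}(\bz,\bw)\leq\int\bc^{\top}\bw\,d\mu$. It therefore suffices to find a feasible pair with entries in $[0,R]$ and equal values. Consider the sets of functions defined by
\begin{equation}\label{box}
0\leq z_{j}(t)\leq2\beta e^{\lambda\mu([0,t))}\quad\mbox{and}\quad
0\leq w_{i}(t)\leq2\beta e^{\lambda\mu((t,1])}.
\end{equation}
They are convex and weakly compact in $L^{2}(\mu)$, and ${\cal L}_{\mu}$ is affine and weakly continuous in each argument. By the minimax theorem, ${\cal L}_{\mu}$ has a saddle point $(\bz^{*},\bw^{*})$ on their product. Write $\bga=\bga_{\bz^{*}}(t)$ and $\bal=\bal_{\bw^{*}}(t)$. By (\ref{lag1}) and (\ref{lag2}), for $\mu$-a.e.\ $t$ the pair $(\bz^{*}(t),\bw^{*}(t))$ is a saddle point of
\[
(\bz,\bw)\mapsto\bal^{\top}\bz+\bga^{\top}\bw-\bw^{\top}B(t)\bz
\]
on the finite-dimensional boxes (\ref{box}).

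For both kinds of $\mu$ we have $\lambda\int_{[0,t)}e^{\lambda\mu([0,s))}d\mu(s)\leq e^{\lambda\mu([0,t))}-1$. Hence $\bga\geq\bo$ and $\|\bga\|\leq e^{\lambda\mu([0,t))}$. In the same way, $\|\bal\|\leq e^{\lambda\mu((t,1])}$. By regularity, (\ref{static}) has an optimal pair $(\bz^{\circ},\bw^{\circ})$ whose entries are at most half of the upper bounds in (\ref{box}). This pair is another saddle point on the boxes.

Saddle points are interchangeable, so $\bw^{\circ}$ minimizes $\bw^{\top}(\bga-B(t)\bz^{*}(t))$ over its box. Every entry of $\bw^{\circ}$ can be increased, and therefore $B(t)\bz^{*}(t)\leq\bga$. The minimum is then $0$, and $\bw^{*}(t)$ attains it. Thus $\bz^{*}$ is feasible and ${\cal L}_{\mu}(\bz^{*},\bw^{*})=\int\ba^{\top}\bz^{*}d\mu$. Symmetrically, $\bw^{*}$ is feasible and ${\cal L}_{\mu}(\bz^{*},\bw^{*})=\int\bc^{\top}\bw^{*}d\mu$.
\end{Proof}

\section{Discretized Problems}

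Let $t_{1},\dots,t_{N}$ be independent and uniform in $[0,1]$. With $N^{2}$ evaluations we can form the linear program
\begin{eqnarray*}
(\mbox{LP}^{(N)}) & \max & \frac1N\sum_{u=1}^{N}\ba^{\top}(t_{u})\bz^{(u)}\\
& \mbox{subject to} & B(t_{u})\bz^{(u)}\leq\bc(t_{u})+\frac1N\sum_{v:\,t_{v}<t_{u}}K(t_{u},t_{v})\bz^{(v)},\quad\bz^{(u)}\geq\bo,
\end{eqnarray*}
where $u=1,\dots,N$. This is $(\mbox{CLP}_{\mu})$ for the empirical measure $\mu_{N}$. Let $V_{N}$ be its optimal value. We estimate the error by restricting an optimal primal and dual pair to the sample, as is done for finite linear programs in \cite{alo}.

\begin{Pro}\label{mesh}
For data in ${\cal D}(\fB)$ with $\fB$ regular, $\E|V_{N}-V|\leq6pqR^{2}/\sqrt N$.
\end{Pro}
\begin{Proof}
Let $(\bz^{*},\bw^{*})$ and $(\widehat\bz,\widehat\bw)$ be the optimal pairs of Theorem~\ref{dual} for Lebesgue measure and for $\mu_{N}$. Almost surely, $\bz^{*}$ and $\bw^{*}$ satisfy the constraints of (CLP) and (DCLP) at every $t_{u}$. Define
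\[
{\bf d}^{(u)}=\frac1N\sum_{v:\,t_{v}<t_{u}}K(t_{u},t_{v})\bz^{*}(t_{v})-\int_{0}^{t_{u}}K(t_{u},s)\bz^{*}(s)\,ds.
\]
Using (\ref{lag2}) and then (\ref{lag1}), we obtain
\[
V_{N}\geq{\cal L}_{\mu_{N}}(\bz^{*},\widehat\bw)\geq
\frac1N\sum_{u}\ba^{\top}(t_{u})\bz^{*}(t_{u})-\frac RN\sum_{u}\sum_{i}|d_{i}^{(u)}|.
\]
The first average has mean $V$ and standard deviation at most $qR/\sqrt N$. Given $t_{u}$, the $N-1$ vectors $1_{\{t_{v}<t_{u}\}}K(t_{u},t_{v})\bz^{*}(t_{v})$ with $v\neq u$ are independent, their entries lie in $[0,qR]$, and their common mean is the integral in ${\bf d}^{(u)}$. Hence $\E|d_{i}^{(u)}|\leq qR/\sqrt N+qR/N$, and
\[
\E(V-V_{N})^{+}\leq3pqR^{2}/\sqrt N.
\]
Starting from $V_{N}\leq{\cal L}_{\mu_{N}}(\widehat\bz,\bw^{*})$ and exchanging the roles of (\ref{lag1}) and (\ref{lag2}), we obtain the same bound for $\E(V_{N}-V)^{+}$.
\end{Proof}

\section{Leontief Problems}

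For a Leontief family, we shall replace the $N$ kernel values read at each sampled time by $O(\log N)$ values on average. The main tool is an estimator of the largest of several means that has a very small bias and a bounded variance. It combines a randomly truncated multilevel sum \cite{rhe} with the elimination of inferior candidates \cite{eve}. In the usual multilevel sum, a tie contributes to the variance at every level. Here a candidate is eliminated only after a long confirmation, so that only boundedly many levels contribute.

\begin{Lem}\label{maxmean}
Let $d\geq1$ and $N\geq2$ be integers and let $0<\eta\leq1$. There is a randomized procedure with the following property. Suppose that it is given $b>0$ and independent copies of a random vector $X\in\R^{d}$ with $\E X_{j}^{2}\leq b^{2}$ for all $j$, and put $x^{*}=\max_{j}\E X_{j}$. Then its output $Y$ satisfies
\[
|\E Y-x^{*}|\leq b/\sqrt N\quad\mbox{and}\quad\E(Y-x^{*})^{2}\leq\eta^{2}b^{2},
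\]
and the expected number of copies used is at most $C(d,\eta)\log N$.
\end{Lem}
\begin{Proof}
We may assume that $b=1$. In this proof $C$ denotes constants depending only on $d$. For each integer $L\geq1$ we construct $Y$ such that
\begin{equation}\label{base}
|\E Y-x^{*}|\leq C2^{-L},\qquad\E Y^{2}\leq C,\qquad\E(\mbox{number of copies})\leq CL.
\end{equation}
The lemma follows by taking the least $L$ with $C2^{-L}\leq\min\{N^{-1/2},\eta/2\}$ and averaging $\lceil2C/\eta^{2}\rceil$ independent runs. Every average below uses fresh copies of $X$.

\emph{Tests.} Put $x_{j}=\E X_{j}$. Fix an ordered pair $(i,j)$ with $i\neq j$, and let $\Delta=x_{i}-x_{j}\in[-2,2]$. A \emph{vote} at level $\ell$ averages $X_{i}-X_{j}$ over $2^{14}4^{\ell}$ copies. It is positive if the average exceeds $2^{-\ell}$, and negative otherwise. The \emph{test} at level $\ell$ draws votes one at a time. It fails as soon as at least half of the votes drawn are negative, and it succeeds if it has not failed after $L$ votes.

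Call the level $\ell$ \emph{early} if $\Delta\leq2^{-\ell-1}$, and \emph{late} if $\Delta\geq2^{-\ell+1}$. At most two levels are neither. A vote is \emph{wrong} if it is positive at an early level or negative at a late level. By Chebyshev's inequality, this has probability at most $2^{-10}$. So the probability that at least half of $k$ votes are wrong is at most $2^{k}2^{-5k}=16^{-k}$. We obtain the following facts.
\begin{itemize}
\item At an early level, the test succeeds with probability at most $16^{-L}$, and it draws at most $2$ votes on average.
\item At a late level, the test fails with probability at most $\sum_{k\geq1}16^{-k}=1/15$.
\end{itemize}
Run the tests at levels $1,\dots,L$ until one succeeds. Let $T_{ij}$ be its level, with $T_{ij}=\infty$ if all fail. The expected number of late tests is at most $15/14$. Hence the pair $(i,j)$ draws at most $6L$ votes on average, over all levels together.

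If $\Delta>0$, let $\ell_{0}$ be the least positive integer with $2^{\ell_{0}}\Delta\geq2$. Then $2^{\ell_{0}}\Delta\leq4$, and all levels from $\ell_{0}$ on are late. Therefore
\begin{equation}\label{tail}
\sum_{\ell=0}^{L}4^{\ell}\Delta^{2}\,\PP(T_{ij}>\ell)\leq
16\Big(\sum_{k\geq1}4^{-k}+\sum_{k\geq0}4^{k}15^{-k-1}\Big)\leq7.
\end{equation}

\emph{Candidates.} Say that $j$ is eliminated by level $\ell$ if $T_{ij}\leq\ell$ for some $i$. For $0\leq\ell\leq L$, let $J_{\ell}$ be the least index not eliminated by level $\ell$, with $J_{\ell}=1$ if there is none. The eliminated set only grows, so $J_{\ell}\neq J_{\ell-1}$ for at most $d$ values of $\ell$. Put $\rho_{\ell}=x^{*}-x_{J_{\ell}}\in[0,2]$, and fix $i^{*}$ with $x_{i^{*}}=x^{*}$. All levels are early for the pairs $(i,i^{*})$, so $i^{*}$ is eliminated with probability at most $dL16^{-L}$. If it is not, then $J_{\ell}=j\neq i^{*}$ implies $T_{i^{*}j}>\ell$. By (\ref{tail}),
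\begin{equation}\label{regret}
\sum_{\ell=0}^{L}4^{\ell}\,\E\rho_{\ell}^{2}\leq7d+4dL16^{-L}\sum_{\ell=0}^{L}4^{\ell}\leq C.
\end{equation}

\emph{The estimator.} Let $U_{0}$ be one copy of $X_{J_{0}}=X_{1}$. For $\ell\geq1$, let $U_{\ell}$ be the average of $X_{J_{\ell}}-X_{J_{\ell-1}}$ over $4^{\ell}$ copies. Let $H\in\{0,\dots,L\}$ be independent of everything else, with $\PP(H\geq\ell)=4^{-\ell}$ for $\ell\leq L$. Define
\[
Y=\sum_{\ell=0}^{H}4^{\ell}U_{\ell}.
\]
We draw $H$ first and carry out only the levels up to $H$. A vote or an average at level $\ell$ costs $O(4^{\ell})$ copies, and that level is carried out with probability $4^{-\ell}$. The expected cost is thus at most $CL$.

The expectations telescope to $\E Y=\E x_{J_{L}}=x^{*}-\E\rho_{L}$, and (\ref{regret}) gives $\E\rho_{L}\leq C2^{-L}$. Finally, at most $d+1$ of the $U_{\ell}$ are nonzero, so the Cauchy--Schwarz inequality yields $\E Y^{2}\leq(d+1)\sum_{\ell}4^{\ell}\E U_{\ell}^{2}$. We have $\E U_{0}^{2}\leq1$ and
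\[
\E U_{\ell}^{2}\leq2\E\rho_{\ell}^{2}+2\E\rho_{\ell-1}^{2}+4^{1-\ell}\,\PP(J_{\ell}\neq J_{\ell-1})\qquad(\ell\geq1).
\]
These probabilities sum to at most $d$. Together with (\ref{regret}), this proves (\ref{base}).
\end{Proof}

Applying the lemma recursively would multiply the cost by $\log N$ at each nesting. We avoid this by storing the outputs of one iteration in a list from which the next iteration samples. A similar device is used for linear recursions in particle smoothing \cite{ols}.

\begin{Thm}\label{bellman}
Let $(S,\mu)$ be a probability space from which independent samples can be drawn. Let $g$, $r_{j}$ and $P_{j}$, for $j=1,\dots,d$, be measurable functions such that, for all $t,s\in S$,
\begin{itemize}
\item $|g(t)|\leq1$, $|r_{j}(t)|\leq1$ and $|P_{j}(t,s)|\leq D$, where $D\geq1$;
\item $\int|P_{j}(t,s)|\,d\mu(s)\leq\kappa<1$.
\end{itemize}
Let $v$ be the unique bounded measurable fixed point of the contraction
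\[
({\cal T}u)(t)=\max_{j}\Big[r_{j}(t)+\int P_{j}(t,s)u(s)\,d\mu(s)\Big].
\]
Then, for $0<\epsilon\leq1/2$, the number $\int gv\,d\mu$ can be estimated with root mean square error at most $\epsilon$ from an expected number of at most $C(d,D,\kappa)\,\epsilon^{-2}\log(1/\epsilon)$ function values.
\end{Thm}
\begin{Proof}
Put $W=1/(1-\kappa)$, so that $|v|\leq W$. Let $\theta=(1+\kappa)/2$ and $N_{k}=\lceil N_{0}\theta^{-2k}\rceil$, where the integer $N_{0}$ satisfies
\begin{equation}\label{N0}
9\sqrt d\,D^{3}N_{0}^{-1/2}\leq\theta-\kappa.
\end{equation}
We construct lists of pairs $(t_{i}^{k},Y_{i}^{k})\in S\times\R$, $i=1,\dots,N_{k}$, and write
\[
A_{k}f=\frac1{N_{k}}\sum_{i}f(t_{i}^{k})Y_{i}^{k},\qquad
b_{k}=1+D\Big(\frac1{N_{k}}\sum_{i}(Y_{i}^{k})^{2}\Big)^{1/2}.
\]
All the points $t_{i}^{k}$ are independent samples from $\mu$. We start with $Y_{i}^{0}=0$ and $u_{0}=0$. Given list $k$, define
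\[
u_{k+1}(t)=\max_{j}\left[r_{j}(t)+A_{k}P_{j}(t,\cdot)\right].
\]
This is the largest of the means of $X_{j}=r_{j}(t)+P_{j}(t,t_{I}^{k})Y_{I}^{k}$, where the index $I$ is uniform. Given the list, $\E X_{j}^{2}\leq b_{k}^{2}$. For each $t=t_{i}^{k+1}$, let $Y_{i}^{k+1}$ be the output of an independent run of Lemma~\ref{maxmean} with $b=b_{k}$, $N=N_{k+1}$ and $\eta=1/(5D)$.

Write $\|\cdot\|_{\mu}$ for the norm of $L^{2}(\mu)$, and $[\xi]=(\E\xi^{2})^{1/2}$ for a random variable $\xi$. Put $f_{k}=u_{k+1}-{\cal T}u_{k}$, and define
\[
\delta_{0}=W,\qquad\delta_{k+1}=\kappa\delta_{k}+D\|f_{k}\|_{\mu}.
\]
Since $|{\cal T}u_{k+1}-{\cal T}{\cal T}u_{k}|\leq D\|f_{k}\|_{\mu}$ everywhere, induction gives $|{\cal T}u_{k}-v|\leq\delta_{k}$ everywhere. We claim that, for all $k$ and all deterministic measurable $f$ with $|f|\leq1$,
\begin{equation}\label{ind}
[\delta_{k}]\leq W\theta^{k},\qquad[Y_{i}^{k}]\leq4W,\qquad
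\Big[A_{k}f-\int fu_{k}\,d\mu\Big]\leq9DWN_{k}^{-1/2}.
\end{equation}
This is clear for $k=0$. Assume it for $k$. Applying the third inequality to the $d$ functions $P_{j}(t,\cdot)/D$ and using (\ref{N0}), we obtain, for every $t$,
\[
[f_{k}(t)]\leq9\sqrt d\,D^{2}WN_{k}^{-1/2}\leq(\theta-\kappa)W\theta^{k}/D.
\]
By Fubini's theorem, the same bound holds for $[\,\|f_{k}\|_{\mu}]$. It follows that $[\delta_{k+1}]\leq W\theta^{k+1}$ and
\begin{equation}\label{uv}
\big[\,\|u_{k+1}-v\|_{\mu}\big]\leq[\delta_{k}]+\big[\,\|f_{k}\|_{\mu}\big]\leq2W\theta^{k}.
\end{equation}
Next, $[b_{k}]\leq1+4DW\leq5DW$. Lemma~\ref{maxmean} and (\ref{uv}) give
\[
[Y_{i}^{k+1}]\leq\big[\,\|u_{k+1}\|_{\mu}\big]+\eta[b_{k}]\leq3W+W.
\]
Given list $k$, the new pairs are independent and identically distributed. So the root mean square distance from $A_{k+1}f$ to its conditional mean is at most $4WN_{k+1}^{-1/2}$. By Lemma~\ref{maxmean}, that conditional mean differs from $\int fu_{k+1}\,d\mu$ by at most $b_{k}N_{k+1}^{-1/2}$. This proves (\ref{ind}) for $k+1$.

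By (\ref{N0}), (\ref{ind}) and (\ref{uv}), the estimate $A_{k+1}g$ has root mean square error at most $3W\theta^{k}$. Take the least $k$ for which this is at most $\epsilon$. Each copy of $X$ costs at most $2d$ function values, and the sizes $N_{l}$ grow geometrically. The expected cost is therefore of order $\sum_{l\leq k+1}N_{l}\log N_{l}=O(\epsilon^{-2}\log(1/\epsilon))$.
\end{Proof}

\begin{Pro}\label{leontief}
Let $\fB$ be a regular Leontief family and let $0<\epsilon\leq1/2$. For data in ${\cal D}(\fB)$, the value $V$ can be estimated with root mean square error at most $\epsilon$ from an expected number of at most $C(p,q,\beta)\,\epsilon^{-2}\log(1/\epsilon)$ evaluations.
\end{Pro}
\begin{Proof}
By regularity, the set $\{\bz\geq\bo:B\bz\leq\be_{i}\}$ is a polytope. Each vertex is the unique maximizer of some linear function, so it has norm at most $\beta$. There are $d=\binom{p+q}{q}$ ways to turn $q$ of the defining inequalities into equations. Let $\bz^{ij}(B)$ be the solution of the $j$th such system if it is unique and feasible, and let it be $\bo$ otherwise. These are Borel functions of $B$. By finite-dimensional duality,
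\[
\pi_{i}(B,\bal):=\max_{j}\bal^{\top}\bz^{ij}(B)=\min\{w_{i}:B^{\top}\bw\geq\bal,\ \bw\geq\bo\}.
\]
The vector $\boldsymbol\pi=(\pi_{i})$ is itself dual feasible; compare \cite{cot}. To see this, suppose that column $l$ has its positive entry in row $i$, and take a feasible $\bw$ with $w_{i}=\pi_{i}$. Since $\boldsymbol\pi\leq\bw$ and the other entries of the column are nonpositive, $(B^{\top}\boldsymbol\pi)_{l}\geq(B^{\top}\bw)_{l}\geq\alpha_{l}$.

Consider the map $({\cal S}\bw)(t)=\boldsymbol\pi(B(t),\bal_{\bw}(t))$, where $\bal_{\bw}$ is formed with Lebesgue measure. Give $S=[0,1]\times\{1,\dots,p\}$ the uniform probability measure $\mu$. The substitution $v(t,i)=e^{\lambda(t-1)}w_{i}(t)/(q\beta)$ turns ${\cal S}$ into the map ${\cal T}$ of Theorem~\ref{bellman}, with
\begin{align*}
r_{j}(t,i)&=e^{\lambda(t-1)}\ba^{\top}(t)\bz^{ij}(B(t))/(q\beta),\\
P_{j}((t,i),(s,k))&=p\,1_{\{s>t\}}e^{-\lambda(s-t)}\left(K(s,t)\bz^{ij}(B(t))\right)_{k}.
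\end{align*}
Its hypotheses hold with $D=pq\beta$ and $\kappa=pq\beta/\lambda=1/2$. Hence ${\cal S}$ has a unique bounded fixed point $\bw^{*}$, and $\bw^{*}$ is feasible for (DCLP). Every feasible $\bw$ satisfies $\bw\geq{\cal S}\bw$ a.e. Since $P_{j}\geq0$, the map ${\cal S}$ preserves order, and iteration gives $\bw\geq\bw^{*}$ a.e. As $\bc\geq\bo$, the solution $\bw^{*}$ is optimal. By Theorem~\ref{dual},
\[
V=\int_{0}^{1}\bc^{\top}(t)\bw^{*}(t)\,dt=pq\beta e^{\lambda}\int gv\,d\mu,\qquad g(t,i)=e^{-\lambda t}c_{i}(t).
\]
Each value of $g$, $r_{j}$ or $P_{j}$ costs at most two evaluations, so Theorem~\ref{bellman} applies.
\end{Proof}

\section{Perturbed Problems}

For the lower bounds, we perturb the distribution of the data so that the optimal value moves while the distribution of the answers hardly changes. We first reduce the task to finite matrices. A \emph{system} consists of two $m'\times m$ matrices $M^{1},M^{2}$ and two vectors $\bb^{1},\bb^{2}\in\R^{m'}$, all with entries in $[-1,1]$. Its value is
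\begin{equation}\label{Phi}
\Phi=\max_{\zeta\in[0,1]^{m}}\frac1{m'}\sum_{l=1}^{m'}\min_{k=1,2}\Big(b_{l}^{k}+\frac1m\sum_{i=1}^{m}M_{li}^{k}\zeta_{i}\Big).
\end{equation}

\begin{Lem}\label{embed}
Fix $B\in\fB$ and a column $j$ of $B$. There is $\rho\geq1$, depending only on $B$, with the following property. Consider a system, and suppose that at least one of the following conditions holds:
\begin{itemize}
\item $M^{1}=M^{2}$ and $\bb^{1}=\bb^{2}$;
\item column $j$ has at least two positive entries.
\end{itemize}
Then there are data in ${\cal D}(\fB)$, with $B(t)\equiv B$ and with step functions $\ba$, $\bc$ and $K$, such that $V=(1+\Phi)/(8\rho)$. The answer to an evaluation at $(t,s)$ is determined by $\bb^{1}$, $\bb^{2}$ and the entries of $M^{1},M^{2}$ in one position $(l,i)$, which depends only on $(t,s)$.
\end{Lem}
\begin{Proof}
Divide $[0,1/2)$ into $m$ equal cells and $[1/2,1]$ into $m'$ equal cells. Consider the auxiliary problem of maximizing $\int_{0}^{1}\bar a(t)x(t)\,dt$ subject to
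\[
0\leq x(t)\leq\bar c_{k}(t)+\int_{0}^{t}\bar K_{k}(t,s)x(s)\,ds\qquad(k=1,2).
\]
On the first half, let $\bar a=-1/4$ and $\bar c_{k}=1$. On cell $l$ of the second half, let $\bar a=1$ and $\bar c_{k}=(1+b_{l}^{k})/4$. Let $\bar K_{k}(t,s)=(1+M_{li}^{k})/2$ if $t$ is in cell $l$ of the second half and $s$ is in cell $i$ of the first half, and let $\bar K_{k}=0$ elsewhere.

The cell averages of $x$ on the first half form an arbitrary vector $\zeta\in[0,1]^{m}$. Let $\bar\zeta$ be the mean of its entries. On cell $l$ of the second half, the best choice of $x$ is $(1+\bar\zeta+\phi_{l})/4$, where $\phi_{l}$ is the $l$th minimum in (\ref{Phi}). The first half contributes $-\bar\zeta/8$, so $\bar\zeta$ cancels and the optimal value is $(1+\Phi)/8$. By Proposition~\ref{examples} and Theorem~\ref{dual}, there is an optimal dual solution $(\bar w_{1},\bar w_{2})$ bounded by an absolute constant $R_{0}\geq1$.

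Let $I=\{i:B_{ij}>0\}$ and $\rho=2R_{0}/\min_{i\in I}B_{ij}$. Choose $i_{1},i_{2}\in I$, distinct if $I$ has at least two elements. For $i\in I$, put $c_{i}=B_{ij}\bar c_{k}$ and $K_{ij}=B_{ij}\bar K_{k}$, where $k=1$ for $i=i_{1}$ and $k=2$ otherwise. Let all other entries of $\bc$ and $K$ vanish. Put $a_{j}=\bar a$, and let the other entries of $\ba$ be $-\rho$.

If $x$ is feasible for the auxiliary problem, then $x\be_{j}$ is feasible for (CLP). Moreover,
\[
\bw=\frac{\bar w_{1}}{B_{i_{1}j}}\be_{i_{1}}+\frac{\bar w_{2}}{B_{i_{2}j}}\be_{i_{2}}
\]
is feasible for (DCLP), because its $j$th constraint is the auxiliary dual constraint and all entries of $B^{\top}\bw$ are at least $-\rho$. Both objective values are preserved. By weak duality, the optimal value is $(1+\Phi)/8$. It remains to divide $\ba$ by $\rho$.
\end{Proof}

A \emph{reading rule} is a deterministic procedure that reads entries of a matrix one at a time, choosing each position from the earlier answers. We may assume that it never reads an entry twice. Its \emph{transcript} is the sequence of answers.

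Our first perturbation treats the columns of a sign matrix as coins with unknown biases. Bounding the information separately for each coin is an idea of Lee and Valiant \cite{lee}. The additional logarithm comes from spreading the perturbation over many scales of bias.

\begin{Lem}\label{stop}
Let $\xi_{1},\xi_{2},\dots$ be independent uniform signs, let $k$ be a bounded stopping time, and let $h=2^{-\ell}$ for an integer $\ell\geq1$. Put
\begin{equation}\label{Lambda}
\Lambda_{j}(h)=\frac12\prod_{u\leq j}(1+h\xi_{u})+\frac12\prod_{u\leq j}(1-h\xi_{u})
\end{equation}
and $\psi(x)=(x-1)^{2}/(x+1)$. Then $\E\psi(\Lambda_{k}(h))\leq C\,\E\min\{1,h^{4}k^{2}\}$ for an absolute constant $C$.
\end{Lem}
\begin{Proof}
Write $\Lambda_{j}=\Lambda_{j}(h)$, and define $\Gamma_{j}$ by (\ref{Lambda}) with the second term subtracted. Then $\Lambda_{0}=1$, $\Gamma_{0}=0$, and
\[
\Lambda_{j+1}=\Lambda_{j}+h\xi_{j+1}\Gamma_{j},\qquad\Gamma_{j+1}=\Gamma_{j}+h\xi_{j+1}\Lambda_{j}.
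\]
Let $\nu$ be the minimum of $k$, $h^{-2}$ and the first $j$ with $\Lambda_{j}>2$. The quadratic variation of the martingale $\Gamma$ at time $\nu$ is at most $4h^{2}\nu$. The Burkholder--Davis--Gundy inequality therefore gives $\E\max_{j\leq\nu}\Gamma_{j}^{4}\leq Ch^{4}\E\nu^{2}$. By the Cauchy--Schwarz inequality,
\[
\E(\Lambda_{\nu}-1)^{2}=h^{2}\,\E\sum_{j<\nu}\Gamma_{j}^{2}\leq h^{2}\,\E\Big(\nu\max_{j\leq\nu}\Gamma_{j}^{2}\Big)\leq Ch^{4}\E\nu^{2}.
\]
Now $\psi(x)=x-3+4/(x+1)$ and $\E\Lambda_{k}=\E\Lambda_{\nu}=1$. Hence
\[
\E\psi(\Lambda_{k})\leq\E\psi(\Lambda_{\nu})+4\PP(k>\nu)\leq5\,\E(\Lambda_{\nu}-1)^{2}+4\PP(k>h^{-2}),
\]
because $k>\nu$ implies $k>h^{-2}$ or $\Lambda_{\nu}>2$. Both terms have the required bound.
\end{Proof}

\begin{Pro}\label{coins}
There is an absolute constant $c_{0}>0$ such that, for all integers $L\geq2$ and $m\geq1$, there are two distributions of an $m\times m$ sign matrix $A$ with the following properties.
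\begin{enumerate}
\item[{\em (i)}] Let $\bar A_{i}$ be the mean of column $i$. As $m\rightarrow\infty$ with $L$ fixed, $m^{-1}\sum_{i}(\bar A_{i})^{+}$ converges in probability under each distribution to a constant, and the two constants differ by $2^{-L-3}$. The average $m^{-1}\sum_{i}|\bar A_{i}|$ converges to twice these constants.
\item[{\em (ii)}] For every rule reading at most $c_{0}L4^{L}$ entries, the two laws of the transcript have total variation distance at most $1/3$.
\end{enumerate}
\end{Pro}
\begin{Proof}
Let $0\leq\tau\leq\tau_{1}=2^{-L-1}$. Under $\PP_{\tau}$ the columns are independent. Each column has a random bias $h$, given which its entries are independent signs with mean $h$. For $\ell=1,\dots,L$, each of the two values $h=\pm2^{-\ell}$ has probability $(1+\tau2^{\ell})/(4L)$. The remaining probability, which is at least $1/2-1/(2L)\geq1/4$, is placed at $h=0$. We use $\PP_{0}$ and $\PP_{\tau_{1}}$. Since $\E_{\tau}h^{+}=\E_{0}h^{+}+\tau/4$ and $\E_{\tau}|h|=2\E_{\tau}h^{+}$, part (i) follows from the law of large numbers.

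For part (ii), fix a rule reading at most $n$ entries. Let $k_{i}$ be the number of entries read in column $i$, and let $\Lambda_{i\ell}$ be the quantity $\Lambda_{k_{i}}(2^{-\ell})$ formed from them. The probability of the transcript is $\prod_{i}2^{-k_{i}}F_{i}$, where
\[
F_{i}=1+\sum_{\ell=1}^{L}\frac{1+\tau2^{\ell}}{2L}(\Lambda_{i\ell}-1)\geq\frac1{4L}\sum_{\ell=1}^{L}(1+\Lambda_{i\ell})\geq\frac14.
\]
Put $S_{i}=\partial_{\tau}\log F_{i}$. The derivative of the logarithm of the conditional probability of an answer has conditional mean zero. The variable $S_{i}$ is the sum of these derivatives over the steps that read column $i$, and the column read at each step is determined by the past. Hence the $S_{i}$ are orthogonal in $L^{2}(\PP_{\tau})$.

Let $\E^{i}$ denote expectation when column $i$ consists of uniform signs and the other columns have their law under $\PP_{\tau}$. The law of the transcript under $\PP_{\tau}$ has density $F_{i}$ with respect to this new law. By the Cauchy--Schwarz inequality,
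\[
\E_{\tau}S_{i}^{2}=\E^{i}\frac{(\partial_{\tau}F_{i})^{2}}{F_{i}}
\leq\frac1L\,\E^{i}\frac{\left(\sum_{\ell}2^{\ell}(\Lambda_{i\ell}-1)\right)^{2}}{\sum_{\ell}(1+\Lambda_{i\ell})}
\leq\frac1L\sum_{\ell}4^{\ell}\,\E^{i}\psi(\Lambda_{i\ell}).
\]
Under the new law, and given the other columns, the successive entries read in column $i$ are independent uniform signs, and $k_{i}$ is a stopping time for them. Also, $\sum_{\ell\geq1}4^{\ell}\min\{1,16^{-\ell}k^{2}\}\leq3k$ for every $k\geq0$. Lemma~\ref{stop} and the bound $F_{i}\geq1/4$ give
\[
\E_{\tau}S_{i}^{2}\leq\frac{3C}L\,\E^{i}k_{i}\leq\frac{12C}L\,\E_{\tau}k_{i}.
\]
Summing over $i$, we obtain $\E_{\tau}(\sum_{i}S_{i})^{2}\leq12Cn/L$. The total variation distance is therefore at most
\[
\frac12\int_{0}^{\tau_{1}}\E_{\tau}\Big|\sum_{i}S_{i}\Big|\,d\tau\leq2^{-L-2}\sqrt{12Cn/L}.
\]
This is at most $1/3$ if $n\leq c_{0}L4^{L}$ and $c_{0}$ is small enough.
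\end{Proof}

The second perturbation uses the minima in (\ref{Phi}) to express the $\ell_{1}$ norm of the column sums in a rotated basis. We choose the rotation by a standard argument of Kashin type.

\begin{Lem}\label{rotation}
Let $\delta=12^{-4}/4$. For every sufficiently large even $m$ there is an orthogonal $m\times m$ matrix $Q$ such that
\begin{itemize}
\item $|Q_{ij}|\leq\sqrt{6\log m/m}$ for all $i$ and $j$;
\item $\sum_{i\in I}(Qk)_{i}^{2}\geq\delta|k|_{2}^{2}$ for all $k\in\{-1,0,1\}^{m}$ and all sets $I$ of $m/2$ indices.
\end{itemize}
\end{Lem}
\begin{Proof}
Take $Q$ with Haar distribution. A coordinate of a uniform unit vector exceeds $x$ in absolute value with probability at most $2e^{-mx^{2}/2}$. So the first condition fails with probability at most $2/m$. For fixed $I$ and $k\neq0$, the ratio $\sum_{i\in I}(Qk)_{i}^{2}/|k|_{2}^{2}$ is distributed as $U/(U+U')$, where $U$ and $U'$ are independent chi-square variables with $m/2$ degrees of freedom. It is less than $\delta$ with probability at most
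\[
\E\exp\Big(\frac{\delta U'-(1-\delta)U}{4\delta}\Big)=\Big(\frac{4\delta}{1+\delta}\Big)^{m/4}\leq12^{-m}.
\]
There are at most $6^{m}$ pairs $(I,k)$, so the second condition fails with probability at most $2^{-m}$.
\end{Proof}

The next proof exploits the corner of the absolute value, as do the lower bounds for estimating an $L_{1}$ norm in Gaussian noise \cite{lep,cai}. Its Fourier estimate is modeled on the smoothing of lattices by Gaussian noise \cite{mic}. The estimate holds for every transcript, which is why adaptivity does not help.

\begin{Pro}\label{waves}
There is an absolute constant $c_{1}>0$ such that, for every sufficiently large even $m$, there are a number $\phi_{m}$ and two distributions $\PP_{+}$ and $\PP_{-}$ of a system with $m'=3m$. The vectors $\bb^{1},\bb^{2}$ are deterministic and common to both distributions, and the following properties hold as $m\rightarrow\infty$.
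\begin{enumerate}
\item[{\em (i)}] $\PP_{+}(\Phi\leq\phi_{m})\rightarrow1$ and $\PP_{-}(\Phi\geq\phi_{m}+c_{1}m^{-1/2}\log^{-5/2}m)\rightarrow1$.
\item[{\em (ii)}] Uniformly over all rules reading $M^{1}$ and $M^{2}$ in at most $m^{2}/4$ positions, the total variation distance between the two laws of the transcript tends to $0$.
\end{enumerate}
\end{Pro}
\begin{Proof}
Take $Q$ from Lemma~\ref{rotation} and put $\omega=\sqrt{8\delta^{-1}\log m}$. Under a reference measure $\PP_{0}$, let $G$ be an $m\times m$ matrix of independent standard normal variables. Define
\[
x_{i}=m^{-1/2}\sum_{l}G_{li}\quad\mbox{and}\quad y=Q^{\top}x.
\]
Let $\PP_{\pm}$ have the density
\begin{equation}\label{density}
(1\pm e^{-\omega^{2}/2})^{-m}\prod_{j=1}^{m}(1\pm\cos\omega y_{j})
\end{equation}
with respect to $\PP_{0}$. Under $\PP_{\pm}$, the $y_{j}$ are independent and symmetric, and their common density is at most three times the standard normal density $\varphi$. The residuals $G_{li}-x_{i}/\sqrt m$ are independent of $x$ under $\PP_{0}$, so they keep their centered normal laws, with variance at most $1$. Note also that $\|x\|/\sqrt m\leq\|y\|$. Normal tail bounds and Hoeffding's inequality now show that, with probability tending to $1$ under both measures,
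\begin{equation}\label{good}
\|y\|\leq\omega/2,\qquad\max_{l,i}|G_{li}|\leq\omega,\qquad\|Q\operatorname{sign}(y)\|\leq\omega.
\end{equation}

Let $\widetilde G$ be $G$ with its entries truncated to $[-\omega,\omega]$. Put $\chi=1/(2\omega^{3}\sqrt m)$ and $v=\omega(2\zeta-{\bf 1})$, where ${\bf 1}$ is the vector of ones. We define the system by listing its $3m$ pairs of affine functions of $\zeta$:
\begin{itemize}
\item for each $l\leq m$, both functions are $2\chi\omega m^{-1/2}\sum_{i}\widetilde G_{li}\zeta_{i}$;
\item for each $j\leq m$ and each sign, the functions are $0$ and $\chi\omega(1\pm(Q^{\top}v)_{j})$.
\end{itemize}
Since $|Q_{ij}|\leq\omega/\sqrt m$ and $\|Q^{\top}{\bf 1}\|\leq\sqrt m$, all the entries of $M^{k}$ and $\bb^{k}$ lie in $[-1,1]$. The vectors $\bb^{k}$ do not depend on $G$.

To prove part (i), suppose that (\ref{good}) holds, and write $u=Q^{\top}v$. Then
\[
\frac{3m}\chi\,\Phi=\omega\,x^{\top}{\bf 1}+\max_{\|v\|\leq\omega}\sum_{j}\left(y_{j}u_{j}-\omega(|u_{j}|-1)^{+}\right)
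=\omega\,x^{\top}{\bf 1}+\sum_{j}|y_{j}|.
\]
Indeed, the $j$th summand is at most $|y_{j}|$, and equality holds for all $j$ at the admissible point $v=Q\operatorname{sign}(y)$. The variable $x^{\top}{\bf 1}=y^{\top}Q^{\top}{\bf 1}$ has mean $0$, and both it and $\sum_{j}|y_{j}|$ have variance at most $3m$. Since $\omega^{3}/\sqrt m\rightarrow0$, it follows that
\[
\omega^{2}\left(3\Phi/\chi-\E_{\pm}|y_{1}|\right)\rightarrow0\quad\mbox{in $\PP_{\pm}$-probability}.
\]
Two integrations by parts give
\[
\int_{-\infty}^{\infty}|s|\varphi(s)\cos(\omega s)\,ds=-2\varphi(0)\omega^{-2}+o(\omega^{-2}).
\]
Hence $\E_{-}|y_{1}|-\E_{+}|y_{1}|=(4\varphi(0)+o(1))\omega^{-2}$. As $\chi\omega^{-2}$ is a constant multiple of $m^{-1/2}\log^{-5/2}m$, this proves part (i).

To prove part (ii), it suffices to consider rules that read at most $m^{2}/4$ entries of $G$. For every transcript, at least $m/2$ columns have at least $m/2$ unread entries each. Under $\PP_{0}$, and given the transcript, the unread entries are independent standard normal variables. So, for $k\in\{-1,0,1\}^{m}$, the variable $k^{\top}y=(Qk)^{\top}x$ is conditionally normal, and its variance is at least $\delta|k|_{2}^{2}/2$ by Lemma~\ref{rotation}. Therefore
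\[
\left|\E_{0}\big(e^{{\rm i}\omega k^{\top}y}\mid\mbox{transcript}\big)\right|\leq e^{-\omega^{2}\delta|k|_{2}^{2}/4}=m^{-2|k|_{2}^{2}}.
\]
We also have
\[
\prod_{j}(1\pm\cos\omega y_{j})=\sum_{k\in\{-1,0,1\}^{m}}(\pm1/2)^{|k|_{2}^{2}}e^{{\rm i}\omega k^{\top}y}.
\]
The conditional expectation of this product thus differs from $1$ by at most $(1+m^{-2})^{m}-1$. The normalizing factor in (\ref{density}) tends to $1$. Hence the density of the transcript under $\PP_{\pm}$, with respect to its law under $\PP_{0}$, tends to $1$ uniformly.
\end{Proof}

\section{Dichotomy Theorem}

The upper bounds of Sections 3 and 4 can now be compared with the perturbed problems of Section 5.

\begin{Thm}\label{main}
{\em (Dichotomy Theorem)}
Let $\fB$ be a regular family, and consider {\em (CLP)} with data in ${\cal D}(\fB)$. There are positive constants $C$ and $\epsilon_{0}$, depending only on $\fB$, such that the following statements hold for $0<\epsilon<\epsilon_{0}$.
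\begin{enumerate}
\item[{\em (i)}] If $\fB$ is a Leontief family, then
\[
C^{-1}\epsilon^{-2}\log(1/\epsilon)\leq\comp(\epsilon)\leq C\epsilon^{-2}\log(1/\epsilon).
\]
\item[{\em (ii)}] If $\fB$ is not a Leontief family, then
\[
C^{-1}\epsilon^{-4}\log^{-10}(1/\epsilon)\leq\comp(\epsilon)\leq C\epsilon^{-4}.
\]
\end{enumerate}
The lower bounds remain valid for algorithms that are required to succeed only when $B$ is constant and $\ba$, $\bc$ and $K$ are step functions, with any finite number of steps.
\end{Thm}
\begin{Proof}
For the upper bound in part (i), run the algorithm of Proposition~\ref{leontief} with accuracy $\epsilon/3$, and stop it if its cost would exceed eight times the bound on its expected cost. It fails with probability at most $1/9+1/8<1/4$. For the upper bound in part (ii), take $N=\lceil(24pqR^{2}/\epsilon)^{2}\rceil$ in Proposition~\ref{mesh} and use Markov's inequality.

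For the lower bounds, we use the following observation. Suppose that, for some number $V_{0}$, we have $V<V_{0}-\epsilon$ under one distribution of the data and $V>V_{0}+\epsilon$ under another, each with probability at least $0.95$. For a successful algorithm, the event $\{\widehat V>V_{0}\}$ has probability at most $0.3$ in the first case and at least $0.7$ in the second. Fixing the seed suitably gives a deterministic rule whose two transcript laws are at total variation distance at least $0.4$.

In part (i), fix any $B\in\fB$ and apply Lemma~\ref{embed} with $M^{1}=M^{2}=A$ and $\bb^{1}=\bb^{2}=\bo$, where $A$ is the matrix of Proposition~\ref{coins}. Then $\Phi=m^{-1}\sum_{i}(\bar A_{i})^{+}$. Let $L$ be the largest integer with $2^{-L-3}/(8\rho)\geq4\epsilon$. For sufficiently large $m$ the observation applies. Proposition~\ref{coins}(ii) then yields $\comp(\epsilon)>c_{0}L4^{L}$, which is of order $\epsilon^{-2}\log(1/\epsilon)$.

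In part (ii), some $B\in\fB$ has a column with at least two positive entries. Apply Lemma~\ref{embed} with this column to the systems of Proposition~\ref{waves}. Let $m$ be the largest even integer with
\[
c_{1}m^{-1/2}\log^{-5/2}m\geq24\rho\epsilon.
\]
Then $m$ is of order $\epsilon^{-2}\log^{-5}(1/\epsilon)$. For small $\epsilon$ the observation applies, and Proposition~\ref{waves}(ii) yields $\comp(\epsilon)>m^{2}/4$.
\end{Proof}

By Proposition~\ref{examples}, the theorem covers the problems of \cite{wu}, once the dimensions, the bounds and $\sigma$ are fixed. For example, $B=(1\ \ 1)$ falls under part (i), while its transpose falls under part (ii). The proof of part (i) also settles the corresponding question for dynamic programming.

\begin{Cor}
Fix $d\geq2$, $0<\kappa<1$ and $D\geq4$. Consider the Markov decision problems on $[0,1]$ with $d$ actions, discount factor $\kappa$, Borel rewards in $[-1,1]$, Borel transition densities bounded by $D$, and a uniformly distributed initial state. The number of evaluations of rewards and densities needed in the worst case to find the optimal expected discounted reward within $\epsilon$, with probability at least $3/4$, has the exact order $\epsilon^{-2}\log(1/\epsilon)$ as $\epsilon\rightarrow0$.
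\end{Cor}
\begin{Proof}
For the upper bound, apply Theorem~\ref{bellman} with $g=1$ and with $P_{j}$ equal to $\kappa$ times the transition density of action $j$, and truncate the cost as above.

For the lower bound, let $A$ be as in Proposition~\ref{coins}. Divide $[0,1/2)$ into $m$ equal cells indexed by $i$. Divide each of the last two quarters of $[0,1]$ into $m$ equal cells indexed by $l$. For every action, let the reward $r$ be $0$ on the first half, $1$ on the third quarter and $-1$ on the fourth quarter. From the second half, every action leads to the uniform distribution on the second half. From cell $i$ of the first half, two actions lead to the densities $2(1\pm A_{li}r(s))$ on the second half, where $l$ is the cell of $s$. The other actions repeat one of these two.

The value function equals $r$ on the second half and $\kappa|\bar A_{i}|$ on cell $i$. Its integral is $\kappa(2m)^{-1}\sum_{i}|\bar A_{i}|$, and each evaluation reveals at most one entry of $A$. Proposition~\ref{coins} gives the lower bound as in the proof of Theorem~\ref{main}.
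\end{Proof}

\end{document}
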